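# How Many Uploads Can a Drift Save? Tight Bounds for Bounded-Memory Error Feedback on Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In LENA (Ghadikolaei, Stich and Jaggi, 2021), the server replaces the update of a silent node by a drift vector, and a local filter keeps the accumulated error below a threshold $\delta$. The convergence analysis allows any drift, which leaves open how much communication the best drift can save. We study all schemes that keep the error bounded in this way, on $L$-smooth convex problems with exact gradients and initial distance $R$.

When the drift is computed from gradients at the broadcast iterates, reaching accuracy $\varepsilon$ takes $\Theta\big(\sqrt{LR^2/\varepsilon}\,(R/\delta)^{1/3}\big)$ communication rounds in the worst case over dimensions, for $\sqrt{\varepsilon/L}\lesssim\delta\lesssim R$. At the threshold that the error-feedback analysis requires, this is $\Theta((LR^2/\varepsilon)^{2/3})$, strictly between gradient descent and Nesterov's method. The lower bound covers every trigger and randomized drifts. The matching scheme departs from LENA: it releases the memory gradually and uses variable step sizes. At the same threshold, even a drift chosen with full knowledge of the objective needs $\Omega(\sqrt{LR^2/\varepsilon})$ rounds, already in dimension two.

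## 1 Introduction

Suppose that a server and $M$ nodes have to solve

$$\min_{w\in\mathbb R^d}\Big[F(w):=\frac1M\sum_{m\in[M]}f_m(w)\Big],\tag{1}$$

where only node $m$ can evaluate $f_m$. Distributed gradient descent iterates

$$w^{t+1}=w^t-\frac{\alpha}{M}\sum_{m\in[M]}\nabla f_m(w^t),\tag{2}$$

so every node uploads in every iteration. Let $F$ be convex and $L$-smooth, with a minimizer within distance $R$ of the start. Then (2) reaches accuracy $\varepsilon$ in $\mathcal O(N)$ rounds, where $N:=LR^2/\varepsilon$.

Ghadikolaei et al. (2021) proposed LENA to skip most of these uploads. The server stores a *drift* for each node and applies it while the node is silent. The node adds the resulting error to a *memory*, and uploads when the memory becomes too large. The authors observe that the drift affects the number of uploads but not their convergence guarantee. They compare several drifts experimentally and estimate the upload intervals heuristically, without proving a bound on the number of uploads.

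The freedom in the drift is considerable. It can carry momentum, extrapolate, or steer the iterate to probe the objective. One might therefore hope that some drift attains the $\mathcal O(\sqrt N)$ rounds of accelerated methods while the filter preserves the guarantee. We show that no drift computed from the observed gradients does so.

We prove the following for smooth convex objectives and exact gradients.

- **A lower bound.** Suppose the memory stays below $\delta$, a small enough fraction of $R$, and gradients are evaluated only at the broadcast iterates. Then $\Omega(\min\{N,\sqrt N(R/\delta)^{1/3}\})$ rounds are necessary in high dimension. For LENA, tuned so that the error-feedback bound certifies accuracy $\varepsilon$, this gives $\Omega(N^{2/3})$.
- **A matching scheme.** For $\delta\gtrsim\sqrt{\varepsilon/L}$, a scheme that releases the memory gradually attains this bound up to a constant, within $\mathcal O(N)$ iterations and for arbitrarily heterogeneous nodes.
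- **The value of foresight.** If the scheme knows $F$ in advance and $\delta\asymp\sqrt{\varepsilon/L}$, the optimal number of rounds is $\sqrt N$, up to a logarithmic factor.

Section 2 discusses earlier work. Section 3 defines the class of schemes and our algorithm, Section 4 states the results, and Section 5 concludes. The proofs are in the appendix.

**Notation:** We write $[n]=\{1,\dots,n\}$, $(a)_+=\max\{a,0\}$, and $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors hold entrywise. Asymptotic notation hides absolute constants.

## 2 Related Work

### 2.1 Skipping Uploads and Error Feedback

LAG (Chen et al., 2018) reuses stale gradients, and its provable savings come from nodes with small smoothness constants. Richtárik et al. (2022) combine lazy aggregation with compression, and SPARQ-SGD (Singh et al., 2020) uses prescribed trigger thresholds.

LENA is analyzed in the error-feedback framework (Stich and Karimireddy, 2019), which compares the iterates with a virtual sequence that receives every gradient. Berg Thomsen et al. (2026) give tight analyses of particular error-feedback methods with compression. We instead optimize over all schemes that stay near the virtual sequence, and we count only the iterations in which they communicate. We know of no earlier worst-case bounds for this class beyond $\Omega(\sqrt N)$ and $\mathcal O(N)$ at LENA's threshold.

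### 2.2 Lower Bounds and Restricted Acceleration

The classical lower bound is $\Omega(\sqrt N)$ (Nesterov, 2004), with distributed versions by Arjevani and Shamir (2015) and Woodworth et al. (2021). These bounds also apply to accelerated methods, so they cannot detect a cost of bounded memory. We borrow the use of randomly rotated chains with flat regions from Woodworth and Srebro (2016).

The closest quantitative result is that of Carmon et al. (2020). They show that about $(R/\delta)^{2/3}$ exact minimizations over balls of radius $\delta$ are necessary and sufficient for convex optimization. Our hard instance has the same number $K$ of stages. The new step is to show that bounded memory forces $\Omega(\sqrt{N/K})$ rounds inside every stage.

Intermediate rates also arise for gradient descent with long steps (Altschuler and Parrilo, 2025; Tsai et al., 2026). There, each update must follow the current gradient, whereas our schemes may move in any direction. Methods with local steps, such as ProxSkip (Mishchenko et al., 2022), evaluate gradients away from the broadcast iterate and fall outside our first lower bound.

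## 3 Algorithm — Gradual Release of the Memory

We first isolate the property on which LENA's analysis rests.

**Definition 1 (Drift scheme).** A drift scheme starts at $w^0=0$ and stores a drift $q$. In iteration $t$, the nodes evaluate their losses and gradients at $w^t$. The scheme then selects a step size $\alpha_t\in(0,1/L]$ and does one of two things.

- It stays *silent*, and $w^{t+1}=w^t-q$.
- It holds a *round*, in which it chooses $w^{t+1}$ and a new $q$ freely.

Its *memory* is

$$e^t:=w^t+\sum_{j<t}\alpha_j\nabla F(w^j).\tag{3}$$

The scheme is *causal* if its choices depend only on a random seed and on the values and gradients evaluated so far at all nodes. It is *clairvoyant* if they may depend on the functions $f_m$ in any way. A run is *$(\delta,\varepsilon)$-successful* if $\|e^t\|\le\delta$ at all its iterates and some convex combination of the iterates is $\varepsilon$-optimal.

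LENA with zero initial memory is a drift scheme. Here $q$ and $e^t$ are the averages of the local drifts $q_m$ and memories $e_m^t$, and a round is an iteration with at least one upload. Node $m$, with gradient $g_m^t$, clears its memory whenever $\|e_m^t+\alpha g_m^t-q_m\|^2\ge\beta\|g_m^t\|^2$. (The published pseudocode writes $v_m^{t-1}$ in this test. We read it as the stored drift, which is what the server would apply.) If gradients are bounded by $G$, the memory is therefore at most $\delta=\sqrt\beta\,G$. All drifts proposed for LENA are causal.

For convex $L$-smooth $F$ and $\alpha_t\le1/(2L)$, a memory bound $\delta$ gives the usual error-feedback guarantee, recalled in Appendix A:

$$\frac{\sum_t\alpha_t\,(F(w^t)-F^\star)}{\sum_t\alpha_t}\le\frac{R^2}{2\sum_t\alpha_t}+L\delta^2.\tag{4}$$

This holds for every drift, and it certifies accuracy $\varepsilon$ only if $\delta\le\sqrt{\varepsilon/L}$.

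Algorithm 1 is a causal drift scheme. It is written for $L=1$, and in general is applied to $F/L$.

**Algorithm 1** Error feedback with gradual release

1. **Inputs:** $R,\delta,\varepsilon$. Let $K$ be the smallest even integer with $K\ge\max\{4096,(2R/\delta)^{2/3}\}$, and let $\rho=RK^{-3/2}$.
2. Run $K^2$ steps of (2) with $\alpha=1$. Let $x=y$ be the result, let $p$ be the last gradient of $F$ used, and set $S=K^2$.
3. **While** $S<2R^2/\varepsilon$:
   - Set $\tau=S/K$, $\ \lambda=16/\sqrt\tau$, $\ \nu=1-\|y-x\|^2/\rho^2$, $\ z=(y-x)/(\tau\nu)$ and $H=\nu^2/\lambda$.
   - Move the iterate to $w=y-H(p+z)$. The nodes upload their gradients, giving $g=\nabla F(w)$.
   - Set $r=g-p$ and $h=\min\{H,\ \nu\rho/(16\|r\|)\}$, with $h=H$ if $r=0$.
   - Spend $\lceil h\rceil$ iterations in total at $w$, with zero drift and step size $h/\lceil h\rceil$.
   - Update simultaneously
   $$x\leftarrow x-hg,\quad y\leftarrow y-h(p+z+\lambda r),\quad p\leftarrow p+\tfrac h\tau r,\quad S\leftarrow S+h.$$
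4. Move the iterate to $y$ and **return** it.

**Choosing how to release the memory.** The point $x$ is the virtual iterate, and $p$ is a momentum average like the one LENA uses as its drift. Clearing the memory would move $y$ to $x$ at once, which can raise $F$ by order $L\delta^2$. The correction $z$ instead releases the memory over a time scale $\tau$, and faster when it approaches its limit. Each pass of the loop uses at most two rounds, one to move and one to collect gradients.

Several ingredients are borrowed. EControl (Gao et al., 2024) combines a gradient estimate with a fraction of the error. Barriers on a tracking error are standard in control (Tee et al., 2009). Shortening the step from $H$ to $h$ adapts the momentum damping of Carmon et al. (2022). Our potential combines Nesterov's averaged lower model with the gradient descent potential of Taylor and Bach (2019).

## 4 Main Assumptions and Results

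**Assumption 1 (Smoothness and convexity).** *$F$ is convex, its gradient is $L$-Lipschitz, and it has a minimizer $w^\star$ with $\|w^\star\|\le R$.*

**Assumption 2 (Exact gradients).** *Node $m$ evaluates $\nabla f_m$ without noise.*

Recall that $N=LR^2/\varepsilon$. Below, $c_0>0$ is a sufficiently small absolute constant.

**Proposition 1 (Causal drifts).** *Let $0<\varepsilon\le c_0LR^2$ and $0<\delta\le c_0R$. For all $M$ and $T$ there is a dimension $d$ with the following property. For every causal drift scheme with at most $T$ iterations, there is an instance $f_1=\dots=f_M=F$ satisfying Assumptions 1 and 2 on which, with probability at least $0.9$, the run either is not $(\delta,\varepsilon)$-successful or has at least*

$$c_0\min\Big\{N,\ \sqrt N\,(R/\delta)^{1/3}\Big\}$$

*rounds.*

In the hard instance, one coordinate advances slowly and starts to pull $K\asymp(R/\delta)^{2/3}$ hidden chains, one after another. A chain is invisible until it is pulled, and the memory bound prevents the scheme from looking far ahead. Before the next chain is reached, the pull diffuses through about $\sqrt{N/K}$ links. Each round uncovers only one link of the chain, and a scheme that falls behind overflows its memory.

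**Proposition 2 (Matching scheme).** *Let Assumptions 1 and 2 hold, with $0<\delta\le R$ and $N\ge1$. Algorithm 1 is $(\delta,\varepsilon)$-successful, and its last iterate is $\varepsilon$-optimal. It uses at most*

$$U=\mathcal O\Big(\sqrt N\,(R/\delta)^{1/3}+(R/\delta)^{4/3}\Big)$$

*rounds and $\mathcal O(N+U)$ iterations. If $\delta=\Omega(\sqrt{\varepsilon/L})$, these bounds become $\mathcal O(\sqrt N(R/\delta)^{1/3})$ rounds and $\mathcal O(N)$ iterations.*

The next result places no restriction on the information used by the drift.

**Proposition 3 (Clairvoyant drifts).** *Let $0<\varepsilon\le c_0LR^2$ and $0<\delta\le c_0R$. There is an instance in $\mathbb R^2$ satisfying Assumptions 1 and 2 on which every $(\delta,\varepsilon)$-successful run has at least $c_0\min\{R/\delta,\sqrt N\}$ rounds. Conversely, on every instance satisfying these assumptions, some clairvoyant scheme succeeds with $\mathcal O((R/\delta)\log N)$ rounds.*

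For $\delta\asymp\sqrt{\varepsilon/L}$ and large $N$, the worst-case counts are as follows.

| Scheme | Rounds |
|---|---|
| Gradient descent (2) with $\alpha=1/L$ | $\Theta(N)$ |
| Best causal drift scheme | $\Theta(N^{2/3})$ |
| Best clairvoyant drift scheme | $\Omega(N^{1/2})$ and $\mathcal O(N^{1/2}\log N)$ |

**Consequences for LENA.** Tune LENA with $\alpha\le1/(2L)$ and $\alpha T=\Theta(R^2/\varepsilon)$, so that (4) with $\delta=\sqrt\beta G$ is at most $\varepsilon$. Proposition 1 then gives $\Omega(N^{2/3})$ rounds for every causal drift. Appendix A shows that the instance can be chosen to satisfy LENA's gradient bound whenever $G$ is at least a large enough multiple of $LR$. If all nodes follow the same deterministic rule, they upload together on this instance, for a total of $\Omega(MN^{2/3})$ uploads.

**Upload intervals.** For $\sqrt{\varepsilon/L}\lesssim\delta\le c_0R$, a successful run of $\Theta(N)$ iterations on the hard instance has an average interval of $\mathcal O(\sqrt N(\delta/R)^{1/3})$ between rounds. In the worst case, the interval thus grows only with the cube root of the threshold. Since Algorithm 1 is synchronous and has zero drift, neither causal drifts nor self-triggering improve the worst-case order in this range.

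## 5 Conclusions

The memory bound that makes LENA's guarantee independent of the drift also limits what a drift can save. On smooth convex problems with exact gradients and $\delta\asymp\sqrt{\varepsilon/L}$, the optimal number of rounds for causal schemes is $\Theta((LR^2/\varepsilon)^{2/3})$.

We have not shown that this count is attainable when every upload must clear the memory, as in LENA itself. Matching upper bounds for $\delta\ll\sqrt{\varepsilon/L}$ and for noisy gradients also remain open.

## Appendix A: The Error-Feedback Guarantee

Let $x^t=w^t-e^t$ and $g=\nabla F(w^t)$, so that $x^{t+1}=x^t-\alpha_tg$. Smoothness and convexity give

$$\langle g,w^t-w^\star\rangle\ge F(w^t)-F^\star+\|g\|^2/(2L).$$

For $\alpha_t\le1/(2L)$ and $\|e^t\|\le\delta$, it follows that

$$\begin{aligned}\|x^{t+1}-w^\star\|^2-\|x^t-w^\star\|^2&\le-2\alpha_t(F(w^t)-F^\star)-\tfrac{\alpha_t}{2L}\|g\|^2+2\alpha_t\delta\|g\|\\&\le-2\alpha_t(F(w^t)-F^\star)+2\alpha_tL\delta^2.\end{aligned}$$

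Summing proves (4). It also shows that the tuned run of LENA in Section 4 stays within $\mathcal O(R)$ of $w^\star$.

Let $F_G$ be the infimal convolution of $F$ with $G\|\cdot\|$. It is convex, $L$-smooth and $G$-Lipschitz. It agrees with $F$ in value and gradient wherever $\|\nabla F\|\le G$. If $G/(LR)$ is large enough, the tuned run on $F_G$ stays in that region and so coincides with the run on $F$. Hence Proposition 1 applies to LENA under its bounded-gradient assumption.

## Appendix B: Proof of Proposition 1

By rescaling, assume $L=1$ and $R=2$. Let $\chi$ be the convex function with $\chi(0)=0$ and $\chi'(a)=\min\{(a)_+,1\}$.

### B.1 The instance

Set

$$c=9\varepsilon,\qquad K=\Big\lfloor\min\Big\{(16\delta)^{-2/3},\frac1{2112c}\Big\}\Big\rfloor,\qquad n=\big\lfloor(2112cK)^{-1/2}\big\rfloor.$$

For small $c_0$ we have $K,n\ge1$, and

$$\delta\le\frac{K^{-3/2}}{16},\qquad 264cn^2+2\delta\le\frac1{4K}.\tag{5}$$

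Let $b=(2nK)^{-1/2}$, $\ \eta=b/(64nK)$ and $s_k=(k-1)/(2K)$ for $k\in[K+1]$.

Let $s$ be the first coordinate of $w$. Draw a uniformly random orthonormal family $u_{k,i}$, for $k\in[K]$ and $i\in[2n]$, orthogonal to the first axis. Put $y_{k,i}=\langle u_{k,i},w\rangle$ and $y_{k,0}=b(s-s_k)$. Define

$$F(w)=c\,\chi(1-s)+\frac1{16}\sum_{k\in[K]}\sum_{i\in[2n]}\varphi_{k,i}^2,\qquad \varphi_{k,i}:=(y_{k,i-1}-y_{k,i}-\eta)_+.$$

This function is convex. The linear part of the map $w\mapsto(y_{k,i-1}-y_{k,i})_{k,i}$ has squared norm at most $\max\{2Kb^2,4\}=4$. Thus $F$ is $(c+\frac12)$-smooth, and $c\le\frac12$. The point with $s=1$ and all $y_{k,i}=b$ for $i\ge1$ has norm $\sqrt2$ and value $F^\star=0$.

If $s\le\frac12$, then $F\ge c/8>\varepsilon$. So a successful run has an iterate with $s>\frac12=s_{K+1}$. Moreover $\partial_sF\ge-c$, so by (3) a successful run satisfies

$$s^{t'}-s^t\le c\sum_{t\le j<t'}\alpha_j+2\delta\qquad(t\le t').\tag{6}$$

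Let $t_k$ be the first iteration with $s^t>s_k$. Let $n_k(t)$ be the number of rounds among iterations $t_k,\dots,t-1$, which is zero for $t\le t_k$.

### B.2 A round uncovers one link per chain

**Lemma 1.** *If $d$ is large enough, then with probability at least $0.9$ the run is unsuccessful or satisfies*

$$|y_{k,i}^t|\le\eta/2\quad\text{for all }t,\ k\text{ and }i>n_k(t).\tag{7}$$

*Proof.* By (3), $w^{t+1}=w^t-\alpha_t\nabla F(w^t)+e^{t+1}-e^t$. A gradient step does not increase the distance to $w^\star$. Hence a successful run has $\|w^t\|\le B:=4+2\delta T$.

Consider an idealized run with the same seed. In iteration $t$, its oracle retains only those terms $\varphi_{k,i}$ with $t_k\le t$ and $i\le n_k(t)+1$. Call the corresponding vectors $u_{k,i}$ *revealed*. Which vectors are revealed next depends only on the seed and on those already revealed. Conditionally on this information, each unrevealed vector is therefore uniform on the unit sphere of a subspace of dimension at least $d-2nK-1$.

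For $-1\le j<t\le T$, let $w^{j,t}$ be the position that iterate $t$ would have if iterations $j+1,\dots,t-1$ were silent. It is determined by the seed and the vectors revealed through iteration $j$. For large $d$, Chebyshev's inequality and a union bound show that, with probability at least $0.9$,

$$|\langle u_{k,i},w^{j,t}\rangle|\le\frac{\eta}{2B}\|w^{j,t}\|$$

for all $j<t$ and all $u_{k,i}$ unrevealed at iteration $j$.

Assume this event. Given $t$, let $j$ be the last round before $t$, or $j=-1$ if there is none. Then $w^t=w^{j,t}$, and every $u_{k,i}$ with $i>n_k(t)$ is unrevealed at iteration $j$. So the idealized run satisfies (7) at $t$ whenever $\|w^t\|\le B$.

In that case every omitted term has zero value and gradient at $w^t$, where we use $y_{k,0}^t\le0$ for $t<t_k$. By induction on $t$, a successful real run coincides with the idealized run. ∎

### B.3 Every chain costs $n$ rounds

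**Lemma 2.** *In a successful run satisfying (7), $n_k(t_{k+1})\ge n$ for every $k\in[K]$.*

*Proof.* Suppose $n_k(t_{k+1})<n$. Write $t_+=t_{k+1}$ and drop the index $k$ from $y$ and $\varphi$. By (7), for $t\le t_+$ we have $|y_{2n}^t|\le\eta/2$, and $\varphi_i^t=0$ for all $i>n$.

*Step 1: the accumulated forces diffuse.* Put $a_t=\alpha_t/8$ and

$$\Phi^t=\sum_{j<t}a_j\varphi^j\in\mathbb R^{2n}.$$

Then $\Phi^t\ge0$, and $\Phi_i^{t_+}=0$ for $i>n$. Define $D:\mathbb R^{2n}\to\mathbb R^{2n-1}$ by $(D\Phi)_i=\Phi_i-\Phi_{i+1}$.

For $i<2n$ we have $\partial F/\partial y_i=(\varphi_{i+1}-\varphi_i)/8$. So (3) gives

$$(y_1^t,\dots,y_{2n-1}^t)=D\Phi^t+\hat e^t,\qquad\|\hat e^t\|\le\delta,$$

where $\hat e^t$ collects the corresponding coordinates of the memory. Substitute this into $\varphi_i\ge y_{i-1}-y_i-\eta$. With $\mathbf b_1$ the first basis vector and $\mathbf 1$ the all-ones vector, we get

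$$\Phi^{t+1}\ge P_t\Phi^t+a_t\big(y_0^t\,\mathbf b_1-D^{\mathrm T}\hat e^t-2\eta\mathbf 1\big),\qquad P_t:=I-a_tD^{\mathrm T}D.\tag{8}$$

Since $a_t\le\frac18$, the matrix $P_t$ is symmetric and doubly stochastic, with $0\preceq P_t\preceq I$.

*Step 2: a window of sustained pull.* Let $t_-<t_+$ be the latest iteration such that

$$\Theta:=\sum_{t_-\le t<t_+}a_t\ge32n^2.$$

It exists, since otherwise (5) and (6) would give $s^{t_+}\le1/(4K)<s_{k+1}$. Also $\Theta\le33n^2$, so the step sizes in this window sum to at most $264n^2$. By (5) and (6), throughout the window,

$$s^t\ge s_{k+1}-\frac1{4K},\qquad\text{and hence}\qquad y_0^t\ge\frac b{4K}.$$

All sums below run over the window.

*Step 3: a test vector.* Let $\psi^{t_+}$ be the indicator of $\{n+1,\dots,2n\}$, and set $\psi^t=P_t\psi^{t+1}$. Each $\psi^t$ is nonnegative, with entries summing to $n$. Take the inner product of (8) with $\psi^{t+1}$ and telescope. Since $\langle\psi^{t_+},\Phi^{t_+}\rangle=0\le\langle\psi^{t_-},\Phi^{t_-}\rangle$, we obtain

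$$\frac b{4K}\sum_ta_t\psi_1^{t+1}\le\delta\sum_ta_t\|D\psi^{t+1}\|+2\eta n\Theta.\tag{9}$$

From $P_t^2\preceq P_t$ we have $\|\psi^t\|^2\le\|\psi^{t+1}\|^2-a_t\|D\psi^{t+1}\|^2$. Therefore $\sum_ta_t\|D\psi^{t+1}\|^2\le n$, and Cauchy–Schwarz gives

$$\sum_ta_t\|D\psi^{t+1}\|\le\sqrt{n\Theta}.$$

The entries of each $\psi^t$ have mean $\frac12$, so $\psi_1^t\ge\frac12-\sqrt{2n}\,\|D\psi^t\|$. Consequently

$$\sum_ta_t\psi_1^{t+1}\ge\frac\Theta2-n\sqrt{2\Theta}\ge\frac\Theta4.$$

Insert both estimates into (9), and use $2\eta n=b/(32K)$. This yields

$$\delta\ge\frac b{32K}\sqrt{\frac\Theta n}\ge\frac{b\sqrt{2n}}{8K}=\frac{K^{-3/2}}8,$$

which contradicts (5). ∎

The intervals $[t_k,t_{k+1})$ are disjoint. A successful run satisfying (7) therefore has at least

$$Kn\ge\frac12\sqrt{\frac K{2112c}}=\Omega\big(\min\{\varepsilon^{-1},\ \varepsilon^{-1/2}\delta^{-1/3}\}\big)$$

rounds. The probability in Lemma 1 is over the seed and the vectors $u_{k,i}$. By averaging, some fixed choice of these vectors retains probability at least $0.9$ over the seed. ∎

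## Appendix C: Proof of Proposition 2

Take $L=1$. A superscript $+$ denotes the value after one pass of the loop. Write

$$a=y-x,\qquad v=p+z+\lambda r,\qquad\theta=\frac hH,\qquad\gamma=\frac h\tau,\qquad Q=\|z\|^2+\lambda\|r\|^2,$$

and

$$\Delta:=a^+-a=h(g-v)=h\big((1-\lambda)r-z\big).$$

### C.1 The barrier

Suppose $\|a\|<\rho$, which holds initially. Since $\tau\ge K\ge4096$,

$$\lambda\le\frac14,\qquad\gamma=\frac{\theta\nu^2\lambda}{256},\qquad H\|z\|\le\frac{\nu\rho}{16},\qquad h\|r\|\le\frac{\nu\rho}{16}.\tag{10}$$

Thus $\|\Delta\|\le\nu\rho/8$. Every point $a'$ between $a$ and $a^+$ then satisfies

$$1-\|a'\|^2/\rho^2\ge47\nu/64\ge\nu/\sqrt2.$$

In particular $\|a^+\|<\rho$, so the algorithm is well defined.

Let $\Psi(a)=-\frac{\rho^2}2\log(1-\|a\|^2/\rho^2)$. Then $\Psi(a)\ge\frac12\|a\|^2$ and $\nabla\Psi(a)=\tau z$. The Hessian at $a'$ has norm at most $2(1-\|a'\|^2/\rho^2)^{-2}\le4/\nu^2$. Hence

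$$\Psi(a^+)-\Psi(a)\le\tau\langle z,\Delta\rangle+2\|\Delta\|^2/\nu^2.\tag{11}$$

### C.2 The potential

Let $\ell_w$ denote the linearization of $F$ at $w$. For the analysis, maintain an affine function $\ell\le F$ with slope $p$. Initially it is the linearization at the last point evaluated in line 2, and we set $\ell^+=(1-\gamma)\ell+\gamma\ell_w$. Define $\Gamma=(F-\ell)(y)\ge0$ and

$$\begin{aligned}A&=\tfrac12\|x-w^\star\|^2-\tfrac12\|a\|^2+S\,(F(y)-F^\star),\\E&=A+\big(\tfrac K4-1\big)S\Gamma+\tfrac18S^2\|p\|^2+\tfrac14K^2\Psi(a).\end{aligned}$$

**Lemma 3.** *Every pass satisfies $E^+\le E-KShQ/64$.*

*Proof.* We bound the four terms of $E$ separately.

*The model gap.* Let $D=(F-\ell_w)(y)\ge0$ and $B=(F-\ell_w)(y^+)\ge0$. We have

$$y^+=(1-\theta)y+\theta(w-\nu^2r),\qquad\theta\nu^2=h\lambda,$$

and $(F-\ell)(w)=\Gamma-H\langle r,p+z\rangle-D$. The functions $F-\ell$ and $F-\ell_w$ are convex and $1$-smooth, with gradients $r$ and $0$ at $w$. Therefore

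$$(F-\ell)(y^+)\le\Gamma-h\langle r,p+z\rangle-\theta D-\tfrac12h\lambda\|r\|^2,\qquad B\le D+\tfrac12h\lambda\|r\|^2.$$

Since $\gamma\le\theta/4$, these combine to

$$(F-\ell)(y^+)+2\gamma B\le\Gamma+hX,\qquad X:=-\langle r,p+z\rangle-\tfrac\lambda4\|r\|^2.\tag{12}$$

Now $\Gamma^+=(1-\gamma)(F-\ell)(y^+)+\gamma B$ and $S^+\le(1+\gamma)S$. So (12) gives

$$S^+\Gamma^+-S\Gamma\le ShX.\tag{13}$$

*The term $A$.* We use the four relations

$$\begin{aligned}F(y^+)-F(y)&=(F-\ell)(y^+)-\Gamma-h\langle p,v\rangle,\\F(y^+)-F^\star&\le B+\langle g,y^+-w^\star\rangle,\\\tfrac12\|x^+-w^\star\|^2-\tfrac12\|x-w^\star\|^2&\le-h\langle g,x^+-w^\star\rangle,\\\tfrac12\|a\|^2-\tfrac12\|a^+\|^2&=-h\langle a^+,g-v\rangle+\tfrac12\|\Delta\|^2.\end{aligned}$$

Add them with weights $S,h,1,1$. Applying (12) and $h\le2\gamma S$ gives

$$A^+-A\le ShX-Sh\langle p-a^+/S,\,v\rangle+\tfrac12\|\Delta\|^2.$$

By Young's inequality,

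$$-\langle p-a^+/S,v\rangle\le-\tfrac12\|p\|^2+\tfrac12\|v-p\|^2+\tfrac12\|a^+/S\|^2.$$

By (10), $\|a^+\|\le2\tau\|z\|+\tau\lambda\|r\|$. So both $\|v-p\|$ and $\|a^+/S\|$ are at most $\|z\|+\lambda\|r\|\le\sqrt{2Q}$, and

$$A^+-A\le Sh\big(X-\tfrac12\|p\|^2+2Q\big)+\tfrac12\|\Delta\|^2.\tag{14}$$

*The momentum.* We have $p^+=p+\gamma r$ and $S^2\gamma=KSh$. Since $h\le S/4$, we also have $(S^+)^2-S^2\le\frac94Sh$. Together with $\|p^+\|^2\le\frac43\|p\|^2+4\gamma^2\|r\|^2$, this gives

$$\tfrac18\big((S^+)^2\|p^+\|^2-S^2\|p\|^2\big)\le\tfrac{KSh}4\big(\langle r,p\rangle+2\gamma\|r\|^2\big)+\tfrac38Sh\|p\|^2.\tag{15}$$

*The barrier.* Use (11), $\|\Delta\|^2\le2h^2(\|r\|^2+\|z\|^2)$ and $h/(\tau\nu^2)\le\lambda/256$:

$$\begin{aligned}\tfrac{K^2}4\big(\Psi(a^+)-\Psi(a)\big)+\tfrac12\|\Delta\|^2&\le\tfrac{KS}4\Big(\langle z,\Delta\rangle+\frac{3\|\Delta\|^2}{\tau\nu^2}\Big)\\&\le\tfrac{KSh}4\Big((1-\lambda)\langle r,z\rangle-\|z\|^2+\tfrac{3\lambda}{128}\big(\|r\|^2+\|z\|^2\big)\Big).\end{aligned}\tag{16}$$

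Add (14), (15), (16) and $\frac K4-1$ times (13). The terms $\langle r,p+z\rangle$ cancel, and the total coefficient of $\|p\|^2$ is negative. Since $2\gamma\le\lambda/128$,

$$E^+-E\le\tfrac{KSh}4\Big[-\tfrac\lambda4\|r\|^2-\|z\|^2-\lambda\langle r,z\rangle+\tfrac\lambda{32}\big(\|r\|^2+\|z\|^2\big)\Big]+2ShQ.$$

Because $|\langle r,z\rangle|\le\frac3{32}\|r\|^2+\frac83\|z\|^2$ and $\lambda\le\frac14$, the bracket is at most $-Q/8$. The claim follows from $K\ge128$. ∎

### C.3 Accuracy and memory

We use standard facts about gradient descent with step size $1$. Neither the distance to $w^\star$ nor the gradient norm increases. Each step lowers $F$ by at least half the squared gradient norm, and $F(w^j)-F^\star\le R^2/(2j)$.

Applied to the last $S/2$ steps of line 2, these facts give $\|p\|\le2R/S$ initially. At that point we also have $a=0$ and $\Gamma\le\frac12\|p\|^2$. Hence $E\le2R^2$ at the start of the loop. Since $\frac14K^2\Psi(a)\ge\frac12\|a\|^2$, Lemma 3 implies that, throughout,

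$$F(y)-F^\star\le\frac{2R^2}S,\qquad\|p\|\le\frac{4R}S,\qquad\sum_{\text{passes}}KShQ\le128R^2.\tag{17}$$

In particular, the returned point is $\varepsilon$-optimal.

The memory is zero during line 2. After a total step $h'\in[0,h]$ has been spent at $w$, it equals

$$w-x+h'g=a-(H-h')p-Hz+h'r.$$

By (17) and $S\ge K^2$, we have $H\|p\|\le R/(4\sqrt{KS})\le\rho/4$. With (10), the memory has norm at most $2\rho\le\delta$. At the returned point it equals $a$, and $\|a\|<\rho$.

### C.4 The number of rounds

Every pass starts with $S<2N$ and is of one of three types.

1. **$h=H$ and $\nu\ge\frac12$.** Then $h\ge\sqrt{S/K}/64$, so $\sqrt S$ grows by at least $h/(3\sqrt S)\ge1/(192\sqrt K)$. There are $\mathcal O(\sqrt{NK})$ such passes.
2. **$h=H$ and $\nu<\frac12$.** Then $\|a\|^2>\rho^2/2$, so $h\|z\|^2\ge\rho^2/(32\tau^{3/2})$.
3. **$h<H$.** Then $h\|r\|=\nu\rho/16$, so $h\lambda\|r\|^2\ge\lambda\nu^2\rho^2/(256H)=\rho^2/\tau$.

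In the last two cases,

$$KShQ\ge\frac{KS\rho^2}{32\tau^{3/2}}=\frac{R^2}{32\sqrt{KS}}\ge\frac{R^2}{32\sqrt{2NK}}.$$

By (17), there are $\mathcal O(\sqrt{NK})$ of these passes as well.

The total number of rounds is therefore $K^2+\mathcal O(\sqrt{NK})$, where $K=\mathcal O((R/\delta)^{2/3})$. A pass takes at most $h+1$ iterations, and the values of $h$ sum to $\mathcal O(N)$. This gives the iteration bound. Finally, $\delta=\Omega(\sqrt{\varepsilon/L})$ means $R/\delta=\mathcal O(\sqrt N)$, which gives the last claim. ∎

## Appendix D: Proof of Proposition 3

**Lower bound.** Normalize $L=1$ and $R=2$. With $c=9\varepsilon$ and $\chi$ as in Appendix B, let

$$F(s,y)=c\,\chi(1-s)+\tfrac18\chi(\pi),\qquad\pi:=\chi(s)-y.$$

This function is convex and $(c+\frac38)$-smooth, and it has minimum value $0$ at $(1,\frac12)$. We may assume $32c\le1$. As before, a successful run reaches $s>\frac12$ and satisfies (6). We need two further facts.

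- (a) If $s\ge\frac14$ and $\pi\ge32c$, then $\partial_sF\ge-c+\frac18\chi'(\pi)\chi'(s)\ge0$.
- (b) Let $\tilde y^t$ be the second coordinate of $w^t-e^t$. It changes only when $\pi^t>0$, and then $\tilde y^{t+1}\le\tilde y^t+\pi^t\le\chi(s^t)+\delta$. Hence $\tilde y^t\le\max_{j<t}\chi(s^j)+\delta$ for $t\ge1$.

Put $a=12(\delta+\sqrt c)$ and take any interval $[\sigma,\sigma+5a]\subseteq[\frac14,\frac12]$. For $i=0,\dots,5$, let $t_i$ be the first iteration with $s^t\ge\sigma+ia$. By (6), one iteration raises $s$ by at most $c+2\delta\le a/2$. Thus $s^{t_i}\le\sigma+(i+\frac12)a$.

Suppose that iterations $t_0,\dots,t_5-1$ are all silent. Then the iterates from $t_0$ to $t_5$ lie on a line, with $s$ increasing.

Over each of $[t_0,t_1)$ and $[t_4,t_5)$, the coordinate $s$ gains at least $a/2>2\delta$. By (3), each of these ranges contains an iterate with $\partial_sF<0$. By (a), that iterate has $\pi<32c$.

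The range $[t_2,t_3]$ contains an iterate with $\pi>0$. Otherwise (b) would give $\tilde y^{t_3}=\tilde y^{t_2}\le\chi(\sigma+2a)+\delta$, while

$$y^{t_3}\ge\chi(\sigma+3a)\ge\chi(\sigma+2a)+a/4.$$

Since $a>8\delta$, this would violate the memory bound.

Let $s'<s''<s'''$ be the first coordinates of the three iterates just found. Then $s''-s'\ge a$ and $s'''-s''\ge a/2$. On this part of the line, $\pi$ equals $s^2/2$ minus an affine function of $s$. Hence

$$0<\pi(s'')<32c-\tfrac12(s''-s')(s'''-s'')\le32c-\tfrac14a^2<0,$$

a contradiction. So each such interval requires its own round, and the run has at least $\lfloor1/(20a)\rfloor=\Omega(\min\{\delta^{-1},\varepsilon^{-1/2}\})$ rounds.

**Upper bound.** We use repeated ball minimization, the baseline in Carmon et al. (2020). Take one gradient step, and let $x$ be the virtual iterate $w-e$. Move the iterate to a minimizer $x'$ of $F$ over the ball of radius $\delta$ around $x$.

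If $\nabla F(x')=0$, stop. Otherwise $x'=x-h\nabla F(x')$ for some $h>0$. Stay at $x'$ with zero drift for a total step $h$. The memory moves along the segment from $x'-x$ to $0$, and the virtual iterate becomes $x'$. Then repeat.

Each move costs one round. It is a proximal step, so the distance to $w^\star$ stays at most $R$. The ball therefore contains $x+(\delta/R)(w^\star-x)$, and convexity gives

$$F(x')-F^\star\le(1-\delta/R)\,(F(x)-F^\star).$$

The initial gap is at most $LR^2/2$, so $\mathcal O((R/\delta)\log N)$ rounds suffice. ∎
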